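# A HALPERN-TYPE METHOD THAT IS, AFTER A FIXED DELAY, NEARLY OPTIMAL FOR ALL MONOTONE RESIDUAL CRITERIA IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine exactly which sequences of residuals a nonexpansive mapping on an infinite-dimensional Hilbert space can force on every deterministic method, given the initial distance to the fixed point set. We then show that a single method nearly attains this whole frontier. Our first algorithm is a two-sequence Krasnoselskii–Mann-type scheme. It can be tuned to be exactly minimax optimal for any finite, nonnegatively weighted sum of squared residuals. Our second algorithm is adaptive and depends only on a tolerance $\delta>0$. After a delay depending only on $\delta$, and up to a factor $1+\delta$ in the residuals, it is minimax optimal among deterministic methods for all monotone criteria of the best residuals found, simultaneously. The delay is polynomial in $1/\delta$, but too large for practical use.

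**Keywords.** Nonexpansive mappings, Krasnoselskii–Mann iteration, Halpern iteration, Oracle complexity, Simultaneous optimality.

2020 Mathematics Subject Classification: 47H09, 47H10, 47J25, 68Q25.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $T:H\to H$ be nonexpansive, that is, $1$-Lipschitz. We consider the problem of finding $p\in H$ with

$$Tp=p. \tag{1.1}$$

We assume that the solution set $F(T)$ is nonempty, and write $R$ for its distance from the starting point $x_0$. A method that knows $T$ only through its values is judged by its residuals $\|x_k-Tx_k\|$.

The Krasnoselskii–Mann iteration [15, 17] with weight $1/2$ satisfies $\sum_k\|x_k-Tx_k\|^2\le4R^2$. Halpern's iteration [11] has residuals of order $1/k$ for suitable weights [21]. In the form

$$x_{k+1}=\frac{1}{k+2}\,x_0+\frac{k+1}{k+2}\,Tx_k, \tag{1.2}$$

it satisfies $\|x_k-Tx_k\|\le2R/(k+1)$ [14, 16]. Park and Ryu [20] proved that no deterministic method improves this bound, and Yoon, Ryu and Grimmer [23] found all methods with prescribed coefficients that attain it.

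The hard mapping in [20] depends on $k$, and (1.2) can be poor by other standards. Already for $T=0$ it gives $\sum_kk\|x_k-Tx_k\|^2=\infty$. This series converges for every $T$ under the fast Krasnoselskii–Mann method of Boţ and Nguyen [4] (see also [3]).

Ogwo, Iyiola and Shehu [19] recently studied iterations in which two sequences are mixed symmetrically and only one passes through $T$. Without its anchor, their second algorithm reads

$$x_k=(1-\gamma_k)u_k+\gamma_kv_k,\qquad u_{k+1}=Tx_k,\qquad v_{k+1}=(1-\gamma_k)v_k+\gamma_ku_k .$$

They left the analysis of rates open. In terms of the midpoint $z_k=(u_k+v_k)/2$, the scheme becomes

$$z_{k+1}=z_k-\tfrac12(x_k-Tx_k),\qquad x_{k+1}=2\gamma_{k+1}z_{k+1}+(1-2\gamma_{k+1})Tx_k. \tag{1.3}$$

It is therefore a Halpern iteration whose anchor takes Krasnoselskii–Mann steps. Different speeds of the anchor turn out to be optimal for different criteria. This raises two questions. Which whole histories of residuals are unavoidable? And must the criterion be known before the method is chosen?

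We answer both for deterministic methods in infinite dimension. Put $\rho_k=\min_{i\le k}\|x_i-Tx_i\|$. For a nonincreasing positive sequence $\sigma$, let $q$ be the greatest convex minorant of $(0,\sigma_0^{-2},\sigma_1^{-2},\dots)$, indexed from $-1$, and set

$$E(\sigma)=\sum_{k\ge0}\frac1{q_k-q_{k-1}}.$$

Theorem 3.5 shows that the inequalities $\rho_k\ge\sigma_k$, for all $k$, can be forced on every method at distance $R$ if and only if $E(\sigma)\le4R^2$. Every other sequence is beaten by a variant of (1.3) in which the anchor has variable speed.

Our main result is Theorem 3.16. For each $\delta>0$ it gives a method and an integer $k_0$ such that, for every $T$ as above,

$$E(\rho_{k_0},\rho_{k_0+1},\dots)\le4(1+\delta)^2R^2. \tag{1.4}$$

Thus, apart from the delay and the factor $1+\delta$, *each run of this method is a run that no method could have avoided*. It is consequently nearly optimal at once for final residuals, weighted sums, random stopping times and every other monotone criterion. It needs to know neither the criterion nor $R$. No method satisfies (1.4) with $\delta=0$ and $k_0=0$ (Remark 3.8).

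The difficulty is that different criteria need different anchors, and running Halpern's iteration for each anchor would multiply the cost. Theorem 3.13 overcomes this. Up to a lower-order error, one run gives Halpern's inequality, with its sharp constant, for all anchors in an affine space of moderate dimension.

Several ingredients have precedents.

- Moving anchors appear in [1, 24], and Lemma 3.3 adapts the usual Lyapunov argument for (1.2), as in [20].
- The lower bound uses the resisting oracle of [18] and, like Drori's bound [7], orthogonal oracle answers. Prescribed residual curves and sums of inverse squared residuals are classical for linear systems [5, 9]. Jia, Shehu and Yao [13] obtained, for polynomial methods, the lower curve for which $q$ is linear on a finite range.
- Drori and Taylor [8] remove subspace searches from convex minimization methods for one criterion at a time. A different strengthening of minimax optimality, for a fixed criterion, is studied in [10].
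- Our rank-one updates are those of space dilation [22] and of the online Newton step [12]. The comparison with resolvents is in the spirit of [6].

Section 2 contains the definitions and auxiliary lemmas. The algorithms and their analysis are in Section 3, and Section 4 concludes.

## 2. PRELIMINARIES

We write $P_Z$ for the metric projection onto a closed convex set $Z$, and $b\otimes b$ for the operator $x\mapsto\langle b,x\rangle b$. A mapping $B$ is *$\beta$-cocoercive* if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ for all $x,y$.

**Definition 2.1.** A *method* is a rule that selects each $x_{k+1}\in H$ as an arbitrary function of $x_0,Tx_0,\dots,Tx_k$. Every evaluation of $T$ is thus counted.

A *curve* is a nonincreasing sequence of nonnegative numbers. The *residual curve* of a run is $\rho_k=\min_{i\le k}\|x_i-Tx_i\|$.

A curve $\sigma$ is *unavoidable at distance $R$* if for every method there is a nonexpansive $T$ with $\operatorname{dist}(x_0,F(T))\le R$ and $\rho_k\ge\sigma_k$ for all $k$.

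**Definition 2.2.** For a curve $\sigma$, let $\mathcal K=\{k\ge0:\sigma_k>0\}$. Let $q$ be the greatest convex sequence on $\{-1\}\cup\mathcal K$ with $q_{-1}=0$ and $q_k\le\sigma_k^{-2}$ on $\mathcal K$. The *energy* of $\sigma$ is

$$E(\sigma)=\sum_{k\in\mathcal K}\frac1{a_k}\in[0,\infty],\qquad a_k=q_k-q_{k-1}.$$

A sequence $t=(t_k)_{k\ge-1}$ is *admissible* if $t_{-1}=0$ and $0\le t_k\le1+t_{k-1}$ for $k\ge0$. Its *weights* are $w_k(t)=(1+t_{k-1})^2-t_k^2\ge0$.

**Lemma 2.3.** *For every curve $\sigma$,*

$$E(\sigma)=\sup_{t\ \mathrm{admissible}}\ \sum_{k\ge0}w_k(t)\sigma_k^2 .$$

*In particular, $E$ is monotone and homogeneous of degree two.*

*Proof.* Suppose that all $a_k$ are positive, as is the case when $E(\sigma)<\infty$. The Cauchy–Schwarz inequality gives

$$\frac{(1+t_{k-1})^2}{q_k}\le\frac{t_{k-1}^2}{q_{k-1}}+\frac1{a_k},$$

where the first term on the right is omitted for $k=0$. Equality holds if $t_{k-1}=q_{k-1}/a_k$. Summing, we get

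$$\sum_{k=0}^n\frac{w_k(t)}{q_k}+\frac{t_n^2}{q_n}\le\sum_{k=0}^n\frac1{a_k},\qquad n\in\mathcal K. \tag{2.1}$$

Since $\sigma_k^2\le1/q_k$, the supremum is at most $E(\sigma)$.

Conversely, let $\mathcal K=\{0,\dots,n\}$, so that $0<a_0\le\dots\le a_n$. Put $t_k=q_k/a_{k+1}$ for $k<n$ and $t_k=0$ for $k\ge n$. Then $1+t_{k-1}=q_k/a_k$ for $k\le n$, so $t$ is admissible and (2.1) is an equality. If $k\le n$ and $w_k(t)>0$, then $k=n$ or $a_k<a_{k+1}$. In either case $q_k=\sigma_k^{-2}$. Hence this $t$ attains $E(\sigma)$.

If $\mathcal K$ is infinite, apply this to the truncations of $\sigma$. Their convex minorants decrease pointwise to $q$, and Fatou's lemma finishes the proof. $\square$

**Lemma 2.4.** (See [2].)

(i) *$T$ is nonexpansive if and only if $I-T$ is $\frac12$-cocoercive.*

(ii) *$P_Z$ and $I-P_Z$ are $1$-cocoercive. A finite sum of $\beta_i$-cocoercive mappings is $(\sum_i\beta_i^{-1})^{-1}$-cocoercive.*

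(iii) *If $G:H\to H$ is monotone and continuous, then $J=(I+G)^{-1}$ is everywhere defined and nonexpansive, and $\|v-Jv\|\le\|Gv\|$.*

(iv) *If $\pi_k\ge0$ are finitely many numbers with sum $1$, then*

$$\Big\|\sum_k\pi_ky_k\Big\|^2=\sum_k\pi_k\|y_k\|^2-\sum_{i<k}\pi_i\pi_k\|y_i-y_k\|^2 .$$

## 3. PROPOSED METHOD

We begin with the two-sequence scheme, which supplies the exact benchmark.

**Assumption 3.1.**

(i) $T:H\to H$ is nonexpansive.

(ii) $F(T)\ne\emptyset$ and $\operatorname{dist}(x_0,F(T))\le R$.

**Algorithm 3.2.** *Two-sequence iteration with a moving anchor.*

**Initialization:** Choose an admissible $t$ and put $z_0=x_0$.

**Iteration:** For $k\ge0$, with $e_k=x_k-Tx_k$ and $\lambda_k=\frac12(1+t_{k-1}-t_k)$, set

$$z_{k+1}=z_k-\lambda_ke_k,\qquad x_{k+1}=\frac{z_{k+1}+t_kTx_k}{1+t_k}. \tag{3.1}$$

The choice $t_k=0$ gives the Krasnoselskii–Mann iteration, and $t_k=k+1$ gives (1.2). A step with $t_k=t_{k-1}$ is a step of (1.3).

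**Lemma 3.3.** *If $T$ is nonexpansive, then Algorithm 3.2 satisfies*

$$2\langle e_k,z_k-x_k\rangle\ge t_{k-1}\|e_k\|^2\qquad\text{for all }k\ge0.$$

*Proof.* Let $\Lambda_k$ be the left side minus the right side, so that $\Lambda_0=0$. Put $m=x_{k+1}-Tx_k$. By (3.1),

$$z_{k+1}-x_{k+1}=t_km,\qquad(1+t_k)m=z_k-x_k+(1-\lambda_k)e_k .$$

The inequality $\|Tx_{k+1}-Tx_k\|\le\|x_{k+1}-x_k\|$ reads $\|m-e_{k+1}\|\le\|m-e_k\|$. Therefore

$$\Lambda_{k+1}=t_k\big(2\langle e_{k+1},m\rangle-\|e_{k+1}\|^2\big)\ge t_k\big(2\langle e_k,m\rangle-\|e_k\|^2\big)=\frac{t_k}{1+t_k}\Lambda_k .\qquad\square$$

**Theorem 3.4.** *Under Assumption 3.1, Algorithm 3.2 satisfies*

$$\sum_{k\ge0}w_k(t)\|x_k-Tx_k\|^2\le4R^2.$$

*Proof.* Let $p=P_{F(T)}x_0$. Lemma 2.4(i) gives $2\langle e_k,x_k-p\rangle\ge\|e_k\|^2$. Adding Lemma 3.3, we obtain $2\langle e_k,z_k-p\rangle\ge(1+t_{k-1})\|e_k\|^2$. Since $\lambda_k\ge0$,

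$$\|z_{k+1}-p\|^2\le\|z_k-p\|^2-\lambda_k(1+t_{k-1}-\lambda_k)\|e_k\|^2=\|z_k-p\|^2-\tfrac14w_k(t)\|e_k\|^2 .$$

Summing over $k$ proves the claim. $\square$

**Theorem 3.5.** *Let $H$ be infinite-dimensional. A curve $\sigma$ is unavoidable at distance $R$ if and only if $E(\sigma)\le4R^2$. In that case the mapping can be chosen to be an affine isometry.*

*Proof.* If $\sigma$ is unavoidable, Theorem 3.4 gives $\sum_kw_k(t)\sigma_k^2\le4R^2$ for every admissible $t$. Hence $E(\sigma)\le4R^2$ by Lemma 2.3.

Conversely, let $E(\sigma)\le4R^2$. We may assume $x_0=0$. Put $f_k=a_k^{-1/2}$ for $k\in\mathcal K$. Given an orthonormal family $(u_k)_{k\in\mathcal K}$ with closed span $V$, define

$$y_k=-\frac12\sum_{i<k}\Big(f_i+\frac{f_k^2}{f_i}\Big)u_i,\qquad y_k'=y_k-f_ku_k,\qquad p=-\frac12\sum_{i\in\mathcal K}f_iu_i .$$

Then $\|p\|^2=E(\sigma)/4\le R^2$. For $i<k$ we have

$$2\langle y_k-y_i,\ f_ku_k-f_iu_i\rangle=f_k^2+f_i^2,\qquad 2\langle y_k-p,\ f_ku_k\rangle=f_k^2 .$$

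Hence $\|y_k'-y_i'\|=\|y_k-y_i\|$ and $\|y_k'-p\|=\|y_k-p\|$.

The affine hull of $y_0,\dots,y_k$ is $\operatorname{span}\{u_i:i<k\}$, and the vectors $y_k-p$ have closed span $V$. So $y_k-p\mapsto y_k'-p$ extends to a linear isometry $U:V\to V$. The mapping

$$Tx=p+U(P_Vx-p)+(x-P_Vx)$$

is an affine isometry with $Tp=p$ and $Ty_k=y_k'$.

Suppose that $x$ is orthogonal to all $u_i$ with $i\ge k$. Then $P_Vx=\sum_{i\le k}\theta_iy_i$ with $\sum_i\theta_i=1$. By the Cauchy–Schwarz inequality,

$$x-Tx=\sum_{i\le k}\theta_if_iu_i,\qquad\|x-Tx\|^2\ge\Big(\sum_{i\le k}f_i^{-2}\Big)^{-1}=\frac1{q_k}\ge\sigma_k^2 . \tag{3.2}$$

This value of $Tx$ involves only $x$ and $u_0,\dots,u_k$.

Now run any method. When it selects $x_k$, with $k\in\mathcal K$, choose a unit vector $u_k$ orthogonal to $x_0,\dots,x_k,u_0,\dots,u_{k-1}$, and answer according to (3.2). The resulting mapping $T$ agrees with all these answers. Since $\sigma$ is nonincreasing, $\rho_k\ge\sigma_k$ for every $k$. $\square$

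**Corollary 3.6.** *Let $H$ be infinite-dimensional, and let $\omega_k\ge0$ be finitely supported and not all zero. Let $\theta$ be the largest number for which the recursion*

$$t_{-1}=0,\qquad t_k=\big((1+t_{k-1})^2-\theta\omega_k\big)^{1/2}$$

*stays real. Then the least worst-case value of $\sum_k\omega_k\rho_k^2$ under Assumption 3.1, over all methods, is $4R^2/\theta$. Algorithm 3.2 with this $t$ attains it.*

*Proof.* The $t_k$, $k\ge0$, are continuous and nonincreasing in $\theta$, and positive at $\theta=0$. So the largest $\theta$ exists, is positive, and makes some $t_n$ with $n\ge0$ vanish. Take the first such $n$. Since $w_k(t)=\theta\omega_k$, Theorem 3.4 gives the upper bound.

Put $q_{-1}=0$, $q_0=1$ and $q_{k+1}=(1+1/t_k)q_k$ for $0\le k<n$. This sequence is convex because $t$ is admissible. Let $\sigma_k=q_k^{-1/2}$ for $k\le n$, and $\sigma_k=0$ afterwards. Equality holds in (2.1), so

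$$\sum_kw_k(t)\sigma_k^2=E(\sigma)-t_n^2/q_n . \tag{3.3}$$

Here $t_n=0$. Rescale $\sigma$ to have energy $4R^2$ and apply Theorem 3.5. $\square$

**Remark 3.7.** Every curve with $E(\sigma)\le4R^2$ satisfies, for all $m\ge0$,

$$\sigma_m\le\frac{2R}{m+1},\qquad\sum_{k\ge m}\sigma_k^2\le\frac{4R^2}{2m+1},\qquad\sum_{k\ge0}(2k+3)\sigma_k^2\le16R^2 . \tag{3.4}$$

To see this, apply Lemma 2.3 with $t_k=(k+1)\mathbf 1_{k<m}$, $t_k=\min\{k+1,m\}$ and $t_k=(k+1)/2$, respectively.

In infinite dimension no method guarantees a smaller constant in any of these bounds. Corollary 3.6 covers the first bound, and this also settles the second for $m=0$. In the other cases let $n\to\infty$ in (3.3), which holds whenever $t_0,\dots,t_{n-1}>0$. For the second bound $t_n^2/q_n\to0$. For the third, $t_n^2/q_n\le1/2$ while $E(\sigma)=\sum_{k\le n}1/(k+1)\to\infty$.

**Remark 3.8.** In infinite dimension no method satisfies $E(\rho)\le4R^2$ for all $T$.

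Use the construction in Theorem 3.5 with $(f_0,f_1,f_2)=(1,1,f)$, where $0<f\le1$. The first two answers, and hence $x_2$, do not depend on $f$. Equality in (3.2) at $x_2$ requires

$$\langle x_2,u_1\rangle=-\frac{1+f^2}{2+4f^2},$$

so we can choose $f$ for which it fails. The optimal $t$ in the proof of Lemma 2.3 has $w_2(t)>0$. Therefore $E(\rho)>2+f^2=4\|p\|^2$.

**Halpern's inequality for many anchors.** We now build the subroutine on which the main algorithm rests. We need the following properties of (1.2), which do not require a fixed point.

**Lemma 3.9.** *Let $U$ be a nonexpansive self-mapping of a Hilbert space, and let $(x_k)$ be generated by (1.2) with $U$ in place of $T$. For every point $y$ and every $k\ge1$,*

$$2\langle x_k-Ux_k,\ x_0-x_k\rangle\ge k\|x_k-Ux_k\|^2, \tag{3.5}$$

$$\|x_k-y\|\le\|x_0-y\|+\frac k2\|y-Uy\|,\qquad\|x_k-Ux_k\|\le\|y-Uy\|+\frac4k\|x_0-y\| . \tag{3.6}$$

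*Proof.* Inequality (3.5) is Lemma 3.3 with $t_k=k+1$. The first part of (3.6) follows by induction from $\|Ux_k-y\|\le\|x_k-y\|+\|y-Uy\|$. The second follows from the first, since (3.5) gives $k\|x_k-Ux_k\|\le2\|x_k-x_0\|$. $\square$

Our aim is to obtain (3.5), up to a small error, with the anchor $x_0$ replaced by every point of a given affine space.

**Assumption 3.10.**

(i) $B:H\to H$ is $\frac12$-cocoercive, and $v\in H$.

(ii) The integer $n$ exceeds a sufficiently large absolute constant.

(iii) $S\subset H$ is a linear subspace with $\dim S\le n^{1/40}$.

Let $s$ be the largest integer with $s^{38}+s^{37}+2\le n$. Then $n=s^{38}(1+O(1/s))$ and $\dim S\le s$. All constants implied by $O(\cdot)$ are absolute. Put

$$M=I+\sqrt s\,P_S,\qquad Q=M^{-1},\qquad N=s^{30},\qquad L=s^8,\qquad\alpha=1-1/s .$$

Write $\|x\|_Q^2=\langle x,Qx\rangle$, and similarly for other positive operators. We have

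$$\|b\|^2\le\|b\|_M^2\le s\|b\|^2,\qquad\|Mb\|_Q=\|b\|_M,\qquad|\langle b,x\rangle|\le\|b\|_M\|x\|_Q .$$

The idea is to run Halpern's iteration in the norm $\|\cdot\|_Q$, in which the anchors in $v+S$ are close together. This requires steps along $S$ that are too long to be stable. Rank-one corrections repair the instability, and their total cost is bounded by a trace over $S$.

**Algorithm 3.11.** *Halpern iteration for an affine space of anchors.*

**Initialization:** Evaluate $Bv$, and return $h=v$ if $Bv=0$. Otherwise put $\kappa=\|Bv\|_M$ and replace $B$ by $x\mapsto B(v+\kappa x)/\kappa$. In these coordinates $v=0$ and $\|Bv\|_M=1$.

**Sweep:** Given $y$, put $y_0=y$ and $Q_0=Q$. For $0\le k<N$, let $b_k=By_k$ and set

$$\begin{cases}Q_{k+1}=Q_k+s^{-58}\,b_k\otimes b_k,\quad y_{k+1}=y_k-\alpha Q_{k+1}^{-1}b_k,&\text{if }\|b_k\|_M\le s^{19},\\[2pt] Q_{k+1}=Q_k,\quad y_{k+1}=y_k-\frac1{4s}Q_k^{-1}b_k,&\text{otherwise.}\end{cases} \tag{3.7}$$

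The result of the sweep is

$$W(y)=\frac1sy_0+\frac1{sN}\sum_{k<N}y_k+\Big(1-\frac2s\Big)y_N=:\sum_{k=0}^N\pi_ky_k .$$

Put $\Omega=\alpha\sum_kk\pi_k$, so that $(1-3/s)N\le\Omega\le N$.

**Iteration:** Set $\xi_0=0$ and $\xi_{i+1}=\frac{i+1}{i+2}W(\xi_i)$ for $0\le i<L$.

**Output:** Put $c=-\xi_L/(L\Omega)$. Starting from $\xi_L$, perform $s^{37}$ steps of (1.2) for the mapping

$$Ux=x-\tfrac1s(MBx-c).$$

Call the result $h$, evaluate $Bh$, and return $h$ in the original coordinates.

The algorithm evaluates $B$ at most $n$ times, and its last evaluation is at $h$. The next lemma shows that a sweep imitates the resolvent $(I+\Omega MB)^{-1}$.

**Lemma 3.12.** *Under Assumption 3.10, and in the normalized coordinates, suppose that $\|Bx\|_M\le1$ and $\|y-x\|_Q\le2s^{35}$. Then*

$$\|W(y)-x\|_Q^2\le\|y-x-\Omega MBx\|_Q^2+2s^{62}.$$

*Proof.* Put $a=Bx$ and

$$\Phi_k=\|y_k-x\|_{Q_k}^2,\qquad\ell_k=\langle a,y_k-x\rangle,\qquad m_k=\langle b_k-a,y_k-x\rangle\ge\tfrac12\|b_k-a\|^2 .$$

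We estimate one step under the inductive hypothesis $\|y_k-x\|_Q\le4s^{35}$, which gives $|\ell_k|\le4s^{35}$. Note that $Q_k\succeq Q$ for all $k$.

*First case of (3.7).* Put $g_k=Q_{k+1}^{-1}b_k$. Then

$$\Phi_{k+1}=\Phi_k+s^{-58}(m_k+\ell_k)^2-2\alpha(m_k+\ell_k)+\alpha^2\langle b_k,g_k\rangle .$$

Since $|m_k+\ell_k|=|\langle b_k,y_k-x\rangle|\le4s^{54}$, the second term is at most $4s^{-4}m_k+16s^{31}$. Next,

$$\langle b_k,g_k\rangle=\|g_k\|_{Q_{k+1}}^2\ge\|g_k\|^2-\|P_Sg_k\|^2,\qquad2\langle b_k,g_k\rangle\le\|b_k\|^2+\|g_k\|^2 .$$

Subtracting gives $\langle b_k,g_k\rangle\le\|b_k\|^2+\|P_Sg_k\|^2$. Young's inequality gives $\|b_k\|^2\le(2+1/s)m_k+3s$.

After these substitutions the coefficient of $m_k$ is

$$4s^{-4}-2\alpha+\alpha^2(2+1/s)=4s^{-4}-\alpha(s^{-1}+s^{-2})\le0 .$$

Hence

$$\Phi_{k+1}\le\Phi_k-2\alpha\ell_k+17s^{31}+\|P_Sg_k\|^2 . \tag{3.8}$$

*Second case of (3.7).* Here $\|b_k\|^2>s^{37}$, so $m_k\ge\|b_k\|^2/4$. Also $\langle b_k,Q_k^{-1}b_k\rangle\le s\|b_k\|^2$. Thus

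$$\Phi_{k+1}\le\Phi_k-\frac{m_k+\ell_k}{2s}+\frac{\|b_k\|^2}{16s}\le\Phi_k-\frac{s^{36}}{16}+2s^{34}\le\Phi_k-2\alpha\ell_k .$$

So (3.8) holds in this case too, with $g_k:=0$.

*Summation.* The Sherman–Morrison formula gives $Q_k^{-1}-Q_{k+1}^{-1}\succeq s^{-58}g_k\otimes g_k$. Summing, and taking the trace of the compression to $S$, we find

$$\sum_k\|P_Sg_k\|^2\le s^{58}(1+\sqrt s)\dim S\le s^{60}.$$

Therefore (3.8) yields

$$\|y_k-x\|_Q^2\le\Phi_k\le\|y-x\|_Q^2-2\alpha\sum_{i<k}\ell_i+18s^{61}. \tag{3.9}$$

The right side is at most $4s^{70}+8s^{65}+18s^{61}\le16s^{70}$. This closes the induction, so (3.9) holds for all $k\le N$.

*Averaging.* Let $\Delta_i=\|y_i-y\|_Q$, so that $\ell_i\ge\ell_0-\Delta_i$. Average (3.9) with the weights $\pi_k$. Apply Lemma 2.4(iv) in the norm $\|\cdot\|_Q$, using $\pi_0\pi_i\ge1/(s^2N)$ for $0<i<N$. We get

$$\|W(y)-x\|_Q^2\le\|y-x\|_Q^2-2\Omega\ell_0+\sum_{i<N}\Big(2\Delta_i-\frac{\Delta_i^2}{s^2N}\Big)+18s^{61}.$$

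The sum is at most $s^2N^2=s^{62}$. Finally, $\|y-x\|_Q^2-2\Omega\ell_0\le\|y-x-\Omega Ma\|_Q^2$. $\square$

**Theorem 3.13.** *Under Assumption 3.10, the output $h$ of Algorithm 3.11 satisfies*

$$2\langle Bh,z-h\rangle\ge n\|Bh\|^2-n^{-1/80}\Big(n\|Bv\|^2+\frac{\|z-v\|^2}{n}\Big)\qquad\text{for every }z\in v+S .$$

*Proof.* We may assume $Bv\ne0$, and we first work in the normalized coordinates.

*Comparison with an exact iteration.* The mapping $MB$ is monotone for the inner product $\langle\cdot,Q\,\cdot\rangle$. By Lemma 2.4(iii), $J=(I+\Omega MB)^{-1}$ is nonexpansive for $\|\cdot\|_Q$, and $\|J0\|_Q\le\Omega$.

Define $x_0=0$ and $x_{i+1}=\frac{i+1}{i+2}Jx_i$. Then (3.6) with $y=0$ gives

$$\|x_i\|_Q\le i\Omega/2,\qquad\|x_i-Jx_i\|_Q\le\Omega .$$

Since $x_i=Jx_i+\Omega MBJx_i$, we have $\|BJx_i\|_M\le1$. We claim that

$$\|\xi_i-x_i\|_Q^2\le2is^{62},\qquad\|\xi_i-Jx_i\|_Q\le2s^{35}\qquad(0\le i\le L). \tag{3.10}$$

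The first inequality is trivial at $i=0$, and at each $i$ it implies the second. Lemma 3.12 with $y=\xi_i$ and $x=Jx_i$ then gives the first inequality at $i+1$. This proves (3.10).

Put $a=BJx_L$ and $c^*=-x_L/(L\Omega)$. Inequality (3.5) for $J$ says that $\|Ma-c^*\|_Q\le\|c^*\|_Q$. Also $\|c^*\|_Q\le1/2$, and $\|c-c^*\|_Q=O(s^{-3})$ by (3.10).

*The output phase.* The mapping $U$ is nonexpansive for $\|\cdot\|_Q$, because $B$ is $\frac12$-cocoercive and $M\preceq sI$. Apply (3.6) to $U$ with $y=Jx_L$, for which $y-Uy=(Ma-c)/s$. Using (3.10), we obtain

$$\|MBh-c\|_Q\le\|Ma-c\|_Q+8/s\le\|c\|_Q+O(1/s),\qquad\|h-\xi_L\|_Q\le s^{36}.$$

The first estimate gives $\|Bh\|_M\le2$ and, after squaring,

$$\|Bh\|_M^2\le2\langle Bh,c\rangle+O(1/s).$$

The second, together with $L\Omega=n(1+O(1/s))$, gives $\|c+h/n\|_Q=O(1/s)$. Hence $-2\langle Bh,h\rangle\ge n\|Bh\|_M^2-O(n/s)$.

*Return to the original coordinates.* The error term is multiplied by $\kappa^2\le2\sqrt s\,\|Bv\|^2$. Thus

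$$2\langle Bh,v-h\rangle\ge n\|Bh\|^2+n\sqrt s\,\|P_SBh\|^2-O(s^{-1/2})\,n\|Bv\|^2 .$$

For $z\in v+S$ we also have

$$2\langle Bh,z-v\rangle\ge-n\sqrt s\,\|P_SBh\|^2-\frac{\|z-v\|^2}{n\sqrt s}.$$

Add these two inequalities, and use $s^{-1/2}=O(n^{-1/76})$ with $n$ large. $\square$

**Simultaneous optimality.** The main algorithm applies Theorem 3.13 in stages, to $I-T$ plus two small monotone terms. The first term acts along the last residual and lets each stage inherit the progress of the previous one. The second keeps the points from drifting too far.

Below, $j_0$ is an integer exceeding a sufficiently large absolute constant, and $C$ denotes absolute constants that do not depend on $j_0$.

**Algorithm 3.14.** *Universal Halpern-type method.*

**Initialization:** Put $N_j=j^{1200}$ and $k_0=j_0^{1202}$. Perform $k_0$ steps of (1.2) and set $v_{j_0}=x_{k_0}$. Stop if this is a fixed point.

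**Iteration:** For $j\ge j_0$, put

$$e_j=v_j-Tv_j,\qquad r_j=\|e_j\|,\qquad d_j=\max_{j_0\le i\le j}iN_ir_i,$$

$$S_j=\operatorname{span}\{v_i-v_{j_0},\ e_i:\ j_0\le i\le j\}.$$

Let $Z_j$ be the closed ball with center $v_{j_0}$ and radius $j^2d_j$.

Call stage $j$ *regular* if $N_jr_j>j^{-8}d_j$. Let $\Pi_j$ be the orthogonal projection onto $\mathbb Re_j$ if the stage is regular, and let $\Pi_j=0$ otherwise. With $n_j=N_j-2$, define

$$B_jx=x-Tx+\frac2{n_j}\Pi_j(x-v_j)+\frac2{n_j}(x-P_{Z_j}x). \tag{3.11}$$

Let $v_{j+1}$ be the output of Algorithm 3.11 for the data

$$(B,v,n,S)=\big((n_j/N_j)B_j,\ v_j,\ N_j,\ S_j\big).$$

Repeat the last evaluation if necessary, so that the stage uses exactly $N_j$ evaluations of $T$.

By Lemma 2.4, $(n_j/N_j)B_j$ is $\frac12$-cocoercive. Also $\dim S_j\le2j\le N_j^{1/40}$. So Assumption 3.10 holds at every stage. In the analysis we translate the origin to $v_{j_0}$ and assume $r_{j_0}>0$.

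**Lemma 3.15.** *Let $T$ be nonexpansive and let stage $j+1$ be regular, where $j\ge j_0$. Let $z\in S_j$ with $\|z\|\le jd_j$, and let $0\le\tau\le jN_j$. If stage $j$ is regular, assume also that $2\langle e_j,z-v_j\rangle\ge\tau r_j^2$. Then*

$$2\langle e_{j+1},z-v_{j+1}\rangle\ge(\tau+N_{j+1})r_{j+1}^2-Cj^{-2}d_{j+1}r_{j+1}.$$

*Proof.* Along the way we prove by induction that $\|v_j\|\le(j^2-1)d_j$ at every stage, regular or not. This is clear for $j=j_0$.

Abbreviate $v=v_j$, $h=v_{j+1}$, $e=e_{j+1}$, $r=r_j$, $d=d_j$ and $n=n_j$. By (3.11), $e=b+g-u$, where

$$b=B_jh,\qquad g=\frac2n\Pi_j(v-h),\qquad u=\frac2n(h-P_{Z_j}h).$$

Since $v\in S_j\cap Z_j$, we have $v+S_j=S_j$ and $B_jv=e_j$. Theorem 3.13, multiplied by $N_j/n$, gives

$$2\langle b,y-h\rangle\ge n\|b\|^2-j^{-15}\big(nr^2+\|y-v\|^2/n\big),\qquad y\in S_j . \tag{3.12}$$

The definitions of $g$ and $u$ give, for every $y$,

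$$2\langle g,v-h\rangle=n\|g\|^2,\qquad2\langle u,h-y\rangle\ge n\|u\|^2+2\|u\|\,(j^2d-\|y\|). \tag{3.13}$$

*Step 1: size of the three terms.* Put $\omega=(\|b\|^2+\|g\|^2+\|u\|^2)^{1/2}$. Monotonicity of $I-T$, followed by (3.12) and (3.13) at $y=v$, shows that

$$2\langle e_j,v-h\rangle\ge2\langle e,v-h\rangle\ge n\omega^2-j^{-15}nr^2 . \tag{3.14}$$

If stage $j$ is regular, write $g=\mu e_j$. The left side of (3.14) then equals $n\mu r^2$, which is at most $nr\omega$. Hence

$$\mu\ge-j^{-15},\qquad n\omega\le2nr\le2d/j .$$

If stage $j$ is not regular, then $nr\le j^{-8}d$. Since $\|v-h\|\le2j^2d+n\omega/2$, inequality (3.14) gives

$$(n\omega)^2\le4j^{-6}d^2+j^{-8}d\,n\omega+j^{-16}d^2,$$

and so $n\omega\le3j^{-3}d$.

In both cases $n\omega\le d/2$. Thus $\|h\|\le j^2d+d/4\le((j+1)^2-1)d_{j+1}$, which completes the induction.

*Step 2: an inequality for all anchors.* Let $y\in S_j$ with $\|y\|\le(j^2-1)d$, and put $\eta=5j^{-11}d^2/n$. The point $y-ng$ lies in $S_j$, within distance $2j^2d$ of $v$. Applying (3.12) to it, we get

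$$2\langle b,y-h\rangle\ge n\|b\|^2+2n\langle b,g\rangle-\eta .$$

Also $j^2d-\|y\|\ge d\ge n\|b+g\|$. Combining these facts with (3.13) yields

$$\begin{aligned}2\langle e,y-h\rangle&\ge n\big(\|b+g\|+\|u\|\big)^2+2\langle g,y-v\rangle-\eta\\ &\ge n\|e\|^2+2\langle g,y-v\rangle-\eta .\end{aligned} \tag{3.15}$$

*Step 3: inheriting the previous stage.* Suppose first that stage $j$ is regular. The first inequality in (3.14), and (3.15) at $y=v$, give $\mu r^2\ge\|e\|^2-\eta/n$.

The number $X=2\langle e_j,z-v\rangle-\tau r^2$ lies in $[0,4j^2dr]$, so $\mu X\ge-\eta$. Therefore

$$2\langle g,z-v\rangle=\mu X+\tau\mu r^2\ge\tau\|e\|^2-(1+\tau/n)\eta,\qquad\text{where }\tau/n\le2j .$$

If stage $j$ is not regular, then $g=0$, and Step 1 gives $\tau\|e\|\le2jn\sqrt2\,\omega\le9j^{-2}d$.

In either case, (3.15) at $y=z$ implies

$$2\langle e,z-h\rangle\ge(\tau+n)\|e\|^2-9j^{-2}d\|e\|-4j\eta .$$

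Since stage $j+1$ is regular, $d\le d_{j+1}<(j+1)^8N_{j+1}\|e\|$. Hence $j\eta\le Cj^{-2}d\|e\|$. Finally,

$$(N_{j+1}-n)\|e\|\le Cj^{-1}N_{j+1}\|e\|\le Cj^{-2}d_{j+1}.$$

These estimates prove the lemma. $\square$

**Theorem 3.16.** *There is an absolute constant $C$ with the following property. For every sufficiently large $j_0$, in every real Hilbert space and under Assumption 3.1, the residual curve of Algorithm 3.14 satisfies*

$$E(\rho_{k_0},\rho_{k_0+1},\dots)\le4\,(1+C/j_0)^2R^2 .$$

*In particular, for each $\delta\in(0,1)$ there is a method satisfying (1.4) with $k_0=O(\delta^{-1202})$.*

*Proof.* Let $p=P_{F(T)}x_0$. By (3.6), $\|v_{j_0}-p\|\le R$ and $r_{j_0}\le4R/k_0$. Hence $d_{j_0}\le4R/j_0$.

*Step 1: any motion of the anchor can be reproduced after the run.* Fix $l\ge j_0$ and numbers $c_j,\tau_j$, for $j_0\le j\le l$, such that

$$0\le\tau_j\le c_j\le jN_j,\qquad c_{j+1}=\tau_j+N_{j+1}\quad(j<l). \tag{3.16}$$

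Put $G_j=\sum_{i=j_0}^j(c_i^2-\tau_i^2)r_i^2$. We claim that

$$G_l^{1/2}\le2R+\frac{4R+Cd_l}{j_0}. \tag{3.17}$$

We construct anchors $z_j\in S_j$, starting from $z_{j_0-1}=0$. They are used only in the proof. If stage $j$ is not regular, put $z_j=z_{j-1}$. If it is regular, put

$$z_j'=z_{j-1}+\theta_je_j/r_j,\qquad z_j=z_j'-\tfrac12(c_j-\tau_j)e_j,$$

where $\theta_j\ge0$ is the least number for which $2\langle e_j,z_j'-v_j\rangle\ge c_jr_j^2$. Then $2\langle e_j,z_j-v_j\rangle\ge\tau_jr_j^2$.

Stage $j_0$ is regular, and $\theta_{j_0}\le d_{j_0}/2$. By induction, Lemma 3.15 gives $\theta_j\le Cj^{-2}d_j\le d_j/2$ at every later regular stage. Indeed, these bounds imply $\|z_j-z_{j-1}\|\le d_j$, so the hypothesis $\|z_j\|\le jd_j$ of the lemma is preserved.

Put $\Psi_j=(4\|z_j-p\|^2+G_j)^{1/2}$, so that $\Psi_{j_0-1}\le2R$. At a regular stage, the inequality $\langle e_j,v_j-p\rangle\ge0$ gives, as in Theorem 3.4,

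$$4\|z_j-p\|^2\le4\|z_j'-p\|^2-(c_j^2-\tau_j^2)r_j^2 .$$

Hence $\Psi_j\le\Psi_{j-1}+2\theta_j$. At any other stage,

$$\Psi_j\le\Psi_{j-1}+c_jr_j\le\Psi_{j-1}+j^{-7}d_j .$$

Summing these increments proves (3.17).

*Step 2: the scales $d_l$ are bounded.* Let $j_0\le i\le l$. Apply (3.17) with final index $i$, taking $c_j=N_1+\dots+N_j$, $\tau_j=c_j$ for $j<i$, and $\tau_i=0$. Then $G_i^{1/2}=c_ir_i\ge iN_ir_i/1201$. Maximizing over $i$, we get

$$d_l\le1201\Big(2R+\frac{4R+Cd_l}{j_0}\Big).$$

For large $j_0$ this gives $d_l\le CR$. So (3.17) becomes

$$G_l\le4(1+C/j_0)^2R^2 . \tag{3.18}$$

*Step 3: from stages to single evaluations.* Put $\sigma_k=\rho_{k_0+k}$. Divide the nonnegative integers into consecutive blocks $\mathcal B_j$ of lengths $N_j$, for $j\ge j_0$. The point $v_j$ has been evaluated by the start of $\mathcal B_j$, so $\sigma_k\le r_j$ on this block.

Let $t$ be admissible, and let $\tau_j$ be its value at the last index of $\mathcal B_j$. Put $\tau_{j_0-1}=0$ and $c_j=\tau_{j-1}+N_j$. Then (3.16) holds. Since $t$ increases by at most $1$ per step,

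$$\sum_{k\in\mathcal B_j}w_k(t)=\tau_{j-1}^2-\tau_j^2+\sum_{k\in\mathcal B_j}(1+2t_{k-1})\le c_j^2-\tau_j^2 .$$

Hence $\sum_kw_k(t)\sigma_k^2\le\sup_lG_l$. The theorem follows from (3.18) and Lemma 2.3. $\square$

A *monotone criterion* is any function $\Phi$ from curves to $[0,\infty]$ such that $\Phi(\sigma)\le\Phi(\sigma')$ whenever $\sigma\le\sigma'$ termwise. Its minimax value is

$$V(\Phi,R)=\inf_{\text{methods}}\ \sup_T\ \Phi(\rho),$$

where $T$ ranges over the mappings satisfying Assumption 3.1.

**Corollary 3.17.** *Let $H$ be infinite-dimensional and let $\delta\in(0,1)$. There are a method and a delay $k_0$, depending only on $\delta$, such that*

$$\Phi\Big(\frac{\rho_{k_0}}{1+\delta},\frac{\rho_{k_0+1}}{1+\delta},\dots\Big)\le V(\Phi,R)$$

*for every monotone criterion $\Phi$, every $R$, and every $T$ satisfying Assumption 3.1.*

*Proof.* By Theorem 3.16, the curve on the left has energy at most $4R^2$. By Theorem 3.5 it is unavoidable at distance $R$. So every method has a run whose residual curve dominates it, and monotonicity of $\Phi$ gives the claim. $\square$

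For example, the delayed curve of this one method satisfies all the sharp bounds (3.4) together, with $R$ replaced by $(1+\delta)R$.

## 4. CONCLUSION

For deterministic methods in infinite-dimensional Hilbert space, the unavoidable residual curves are exactly those with $E(\sigma)\le4R^2$. Two sequences suffice for exact optimality once a finite weighted sum of squared residuals is fixed. The criterion need not be fixed at all if one accepts a factor $1+\delta$ and a delay depending only on $\delta$.

These results concern residuals, and we make no claim that the points of Algorithm 3.14 converge. Its exponents were chosen to keep the proofs short. It remains open whether a practical method with bounded memory has the same property, and how the least possible delay depends on $\delta$.
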